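# A Parallel SGD method with Strong Convergence in Cube-Root Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a parallel stochastic gradient descent (SGD) method for training regularized linear classifiers with any smooth convex loss. The method converges linearly and, up to logarithmic factors, does no more work than sequential SVRG. Its parallel time grows as the cube root of the condition number, whereas earlier methods with this amount of work need the square root. The gain comes from executing a block of nonlinear SGD steps in polylogarithmic parallel time.

**Introduction.** Let $\{x_i,y_i\}_{i=1}^N$ be a training set with $x_i\in\mathbb R^d$, and let $l(\cdot,y)$ be a convex loss with $\beta$-Lipschitz derivative. Logistic loss and squared hinge loss are examples. We want the minimizer $w^\star$ of
$$f(w)=\frac\lambda2\|w\|^2+\sum_i l(w\cdot x_i,y_i).$$
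Write $f^\star=f(w^\star)$. The condition number that governs SGD methods is $\kappa=\beta\sum_i\|x_i\|^2/\lambda$. By enlarging $\beta$ we may assume $\kappa\ge2$.

Mahajan, Keerthi, Sundararajan and Bottou [1] run SGD on every node, using local objectives that are tilted to agree with the batch gradient. Their Theorem 1 gives a global linear rate of convergence (*glrc*), and time $O(s\log(1/\epsilon))$ with $s$ local epochs per iteration. The constant hides both the conditioning and the length of the sequential epochs. We ask how small this time can be made by adding processors, without giving up the low total cost of SGD.

We measure *work*, the total number of operations, and *depth*, the length of the longest chain of dependent operations. All local computation counts towards depth. We use a shared-memory machine with exact real arithmetic, on which evaluating $l$ or $l'$ or drawing a random number has unit cost. On $P$ processors the running time is $O(\text{work}/P+\text{depth})$ [2]. The notation $\tilde O$ hides powers of $\log(Nd\kappa)$, and never any dependence on $\epsilon$.

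The best previous bounds that we know for this class of losses are those of minibatch Katyusha. The table gives the $\tilde O$ cost of reducing the error by a constant factor.

| Method | Work | Depth |
|---|---|---|
| SVRG [3, 4] | $(N+\kappa)d$ | $\kappa$ |
| Accelerated batch gradient | $N\sqrt\kappa\,d$ | $\kappa^{1/2}$ |
| Minibatch Katyusha [5] | $(N+\sqrt{N\kappa})d$ | $\kappa^{1/2}$ |
| This paper | $(N+\kappa)d$ | $\kappa^{1/3}$ |
| This paper, for $\kappa>N$ | $\sqrt{N\kappa}\,d$ | $\kappa^{1/2}N^{-1/6}$ |

Distributed SVRG [6] and sample reuse [7] need fewer communication rounds or batch gradients, but they still take at least $\sqrt\kappa$ SGD steps one after another. For general smooth losses seen only through gradients, parallel queries cannot improve on the accelerated rate in high dimension [8]. Any gain must therefore use the linear form of the model.

Cube-root bounds are known in other settings. For least squares, $\tilde O(\kappa^{1/3})$ batch gradients suffice [9]. For logistic loss and examples of equal norm, ball acceleration [10] needs about $\kappa^{1/3}$ Newton-type steps. Both methods read all the data at every step, so their work is at least $N\kappa^{1/3}d$. The closest work to ours is that of Jambulapati, Sidford and Tian [11]. They combine smoothing and ball acceleration with a parallel evaluation of SGD on quadratic models. For general Lipschitz objectives they obtain depth of order $d^{1/3}\epsilon^{-2/3}$. Our depth is logarithmic in both $d$ and $1/\epsilon$.

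**A Parallel SGD method of Small Depth.** The main idea is to smooth the loss at the scale of the current error. The curvature of each example then changes by at most a constant factor inside a small ball. We show that SGD steps can be computed in parallel for as long as they stay in this ball. Momentum ensures that they seldom leave it.

We first normalize. Discard zero examples, and put
$$p_i=\frac{\|x_i\|^2}{\sum_j\|x_j\|^2},\qquad \phi_i(t)=\frac{l(\|x_i\|t,y_i)}{\beta\|x_i\|^2}.$$
Divide $f$ by $\beta\sum_j\|x_j\|^2$ and replace $x_i$ by $x_i/\|x_i\|$. From now on
$$f(w)=\frac\lambda2\|w\|^2+\sum_ip_i\phi_i(w\cdot x_i),\qquad \|x_i\|=1,\qquad\lambda=1/\kappa,$$
and each $\phi_i$ is convex with 1-Lipschitz derivative.

Fix an integer block length $1\le k\le\kappa^{1/3}$ and set
$$\theta=\tfrac14\sqrt{k/\kappa},\quad q=\tfrac1{4k},\quad\chi=1-\theta-q,\quad\eta=\tfrac1{40},\quad\omega=1-\eta\lambda,$$
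$$T=\lceil125/\theta\rceil,\qquad J=\lceil\log_2(64\kappa)\rceil,\qquad S=\lceil\log_{4/3}(5kT)\rceil.$$
Note that $\theta\le q\le\frac14$ and $\chi\ge\frac12$.

*Smoothing.* A *stage* starts from a point $\hat w$ and a guess $\Delta$ of its error. Let $\rho=\sqrt\Delta/8$, and let $\bar\phi_i$ be the piecewise linear interpolant of $\phi_i$ on the grid $\rho\mathbb Z$. Let $\pi_m$, $|m|\le J$, be probabilities proportional to $2^{-|m|}$. Define
$$\psi_i(t)=\sum_{|m|\le J}\frac{\pi_m}\rho\int_{-\rho/2}^{\rho/2}\bar\phi_i(t+m\rho+s)\,ds+2^{-J-1}(t-\hat w\cdot x_i)^2.\tag{1}$$
The stage works with
$$\Psi(w)=\sum_ip_i\psi_i(w\cdot x_i),\qquad F(w)=\frac\lambda2\|w\|^2+\Psi(w).$$
We write $\nabla_i(w)=\psi_i'(w\cdot x_i)x_i$.

**Lemma 1.** Each $\psi_i$ is convex, $\psi_i'$ is 2-Lipschitz, and
$$0\le F(w)-f(w)\le3\rho^2+2^{-J-1}\|w-\hat w\|^2\quad\forall w.\tag{2}$$
For every $t_0$ there is a number $h=h_i(t_0)\in(0,4]$ such that $h/4\le\psi_i''\le h$ almost everywhere on $[t_0-\rho,t_0+\rho]$. Both $h_i(t_0)$ and $\psi_i'(t_0)$ can be computed from $O(J)$ values of the loss.

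*Sweeps.* Given a point $u_0$, indices $i_j$ and tilt vectors $b_j$ for $0\le j<k$, put $a_j=x_{i_j}$. We would like to run the SGD steps
$$u_{j+1}=\omega u_j-\eta b_j-\eta\,\psi'_{i_j}(u_j\cdot a_j)\,a_j.$$
Let $h_j=h_{i_j}(u_0\cdot a_j)$ and $I_j=[u_0\cdot a_j-\rho,\,u_0\cdot a_j+\rho]$. Define the nonlinear remainder
$$R_j(t)=\psi'_{i_j}(\bar t)-h_j\bar t,$$
where $\bar t$ is the point of $I_j$ nearest to $t$. A *sweep* takes a guess $\tau\in\mathbb R^k$ of the margins and solves the linear recursion
$$u_{j+1}=\omega u_j-\eta b_j-\eta\big(h_j\,u_j\cdot a_j+R_j(\tau_j)\big)a_j.\tag{3}$$
It returns the new guess $\mathcal M(\tau)=(u_j\cdot a_j)_{j<k}$. We start from $\tau^0=(u_0\cdot a_j)_{j<k}$, compute $\tau^s=\mathcal M(\tau^{s-1})$ for $s=1,\dots,S$, and keep the points $u_j$ of the last sweep.

Algorithms 1 and 2 give the complete method.

> **Algorithm 1:** Parallel method for minimizing $f$
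>
> Choose $w^0$ and $k$. For $r=0,1,\ldots$
>
> 1. Compute $g^r=\nabla f(w^r)$, and stop if it is zero.
> 2. For $m=0,\dots,\lceil\log_2(2\kappa)\rceil$ in parallel, compute $\bar w_m=\mathit{stage}(w^r,\,2^m\|g^r\|^2/4)$.
> 3. Among $w^r-g^r/2$ and the $\bar w_m$, let $w^{r+1}$ be a point with the least value of $f$.

> **Algorithm 2:** $\mathit{stage}(\hat w,\Delta)$
>
> Set $w=\tilde w=z=\hat w$ and compute $\nabla\Psi(\tilde w)$. Repeat the following *block* $T$ times.
>
> 1. For $j=0,\dots,k-1$ in parallel, draw an index $i_j$ and a list $B_j$ of $k$ indices, all independently from $p$. Set
> $$b_j=\nabla\Psi(\tilde w)+\frac1k\sum_{i\in B_j}\big(\nabla_i(w)-\nabla_i(\tilde w)\big)-\nabla_{i_j}(w).$$
> 2. Set $u_0=\chi w+q\tilde w+\theta z$. Do $S$ sweeps to get $u_1,\dots,u_k$.
> 3. Let $\sigma$ be the first $j$ with $\|u_j-u_0\|>\rho$, or $k$ if there is none. Set $\gamma=\sigma/k$ and record $(w,\gamma)$.
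> 4. With probability $\gamma q$, set $\tilde w=w$ and recompute $\nabla\Psi(\tilde w)$.
> 5. Replace $w$ by $(1-\gamma)w+\frac1k\sum_{j=1}^\sigma u_j$. Replace $z$ by the projection of $z+(u_\sigma-u_0)/(2\theta)$ onto the ball of radius $2\sqrt{\kappa\Delta}$ about $\hat w$.
>
> Return the $\gamma$-weighted average of the recorded points $w$.

**Theorem 1.** Algorithm 1 has *glrc*. For every $r$ and every outcome of the sampling,
$$f(w^{r+1})-f^\star\le\Big(1-\frac1{2\kappa}\Big)\big(f(w^r)-f^\star\big).$$
Moreover,
$$\mathbb E\big[f(w^{r+1})-f^\star\mid w^r\big]\le\tfrac34\big(f(w^r)-f^\star\big).$$
Each iteration has depth $\tilde O(\sqrt{\kappa/k})$ and expected work $\tilde O\big(\sqrt{\kappa/k}\,(k^2+N/k)\,d\big)$. In particular, with $k=\lfloor\kappa^{1/3}\rfloor$ and $P$ processors, the error is reduced by a factor $\epsilon$, with probability at least $1-\zeta$, in expected time
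$$\tilde O\Big(\Big(\frac{(N+\kappa)d}P+\kappa^{1/3}\Big)\log\frac1{\epsilon\zeta}\Big).$$

When $\kappa\le N$ the work per iteration is nearly linear in the size $Nd$ of the data matrix. The speedup then stays linear up to $Nd/\kappa^{1/3}$ processors, compared with $Nd/\kappa^{1/2}$ for [5]. When $\kappa>N$, the choice $k=\lfloor N^{1/3}\rfloor$ gives the last row of the table.

The theorem rests on the following fact: until they leave the ball, the sweeps reproduce sequential SGD, and they do so without looking at future samples.

**Theorem 2.** In step 2 of Algorithm 2:

(a) $u_j$ depends only on $u_0$ and on the pairs $(i_l,b_l)$ with $l<j$.

(b) For every $j<\sigma$,
$$u_{j+1}=\omega u_j-\eta b_j-\eta\big(\psi'_{i_j}(u_j\cdot a_j)+\varepsilon_j\big)a_j,\qquad|\varepsilon_j|\le16\,(3/4)^S\sqrt k\,\rho.$$

(c) All the $u_j$ are computed with work $\tilde O(k^2d)$ and depth $\tilde O(1)$.

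The exponent $1/3$ balances two counts. With momentum, $O(\sqrt{\kappa/k})$ complete blocks halve the error. Only $O(k)$ blocks are cut short in expectation, because each of them lowers a potential function by $\Omega(\Delta/k)$.

Several ingredients come from earlier work. The tilt $b_j$ is a sampled form of the gradient consistency of [1, 3], with two reference points as in [12]. The momentum follows [5, 13], the random refresh of $\tilde w$ follows [14], and damping a step that is cut short resembles [15]. Stable curvature on a ball is the basis of [10, 11]. Unrolling SGD through a Gram matrix appears in [16], and the parallel solution of rank-one recursions in [11]. Iterating over a whole trajectory is used in [17], and our contraction estimate is a small-gain argument of the kind given in [18]. What is new is the causal parallel execution of nonlinear SGD for an arbitrary smooth loss, and its use with a stopping time to obtain Theorem 1.

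**Proof of Lemma 1.** Drop the index $i$. Convexity and smoothness give $\phi\le\bar\phi\le\phi+\rho^2/8$. The first term of (1) equals $\mathbb E\bar\phi(t+Y)$, where $Y$ has mean zero and variance at most $5\rho^2$. Also
$$\phi(t)\le\mathbb E\phi(t+Y)\le\phi(t)+\tfrac12\mathbb EY^2.$$
These inequalities give (2).

Let
$$c_n=\frac{\phi((n+1)\rho)-2\phi(n\rho)+\phi((n-1)\rho)}{\rho^2}\in[0,1].$$
The function $\psi'$ is continuous and piecewise linear. On the cell $|t-n\rho|<\rho/2$ its slope is
$$C_n=2^{-J}+\sum_{|m|\le J}\pi_mc_{n+m}\in(0,2].$$
Each $c_{n+m}$ with $|m|\le J$ has weight at most $2\pi_m$ in $C_{n\pm1}$. The single new term in $C_{n\pm1}$ is at most $\pi_J\le2^{-J}$. Hence $C_{n\pm1}\le2C_n$, and by symmetry $C_{n\pm1}\ge C_n/2$.

Take $n$ nearest to $t_0/\rho$ and put $h=2C_n$. The interval $[t_0-\rho,t_0+\rho]$ lies in the closure of cells $n-1,n,n+1$, which proves the bounds on $\psi''$. Finally, $C_n$ and $\psi'(t_0)$ are explicit combinations of $O(J)$ grid values of $\phi$. ∎

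**Proof of Theorem 2.** (a) In (3), $u_{j+1}$ is determined by $u_0$, the pair $(i_j,b_j)$, and the points $u_j$ of the present and previous sweeps. The claim follows by induction on the sweep and on $j$.

(b) For $n\le k$ put $\|\tau\|_n^2=\sum_{j<n}h_j\tau_j^2$. We first show that
$$\|\mathcal M(\tau)-\mathcal M(\tau')\|_n\le\tfrac34\|\tau-\tau'\|_n.\tag{4}$$
Let $\delta_j$ be the difference between the two trajectories (3), so that $\delta_0=0$. Put
$$s_j=\delta_j\cdot a_j,\qquad e_j=R_j(\tau_j)-R_j(\tau_j'),\qquad\alpha_j=h_js_j+e_j.$$
Then $\delta_{j+1}=\omega\delta_j-\eta\alpha_ja_j$, and so
$$\|\delta_{j+1}\|^2\le\|\delta_j\|^2-2\eta\omega\,\alpha_js_j+\eta^2\alpha_j^2.$$
Sum over $j<n$. Since $\eta h_j\le\omega$, we get $2\sum\alpha_js_j\le\sum\alpha_j^2/h_j$. Therefore
$$\sum_{j<n}\frac{e_j^2}{h_j}=\sum_{j<n}\Big(\frac{\alpha_j^2}{h_j}-2\alpha_js_j+h_js_j^2\Big)\ge\sum_{j<n}h_js_j^2.$$
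By Lemma 1, $R_j$ is $\frac34h_j$-Lipschitz. This proves (4).

Taking $n=k$ shows that $\mathcal M$ has a fixed point $\tau^\infty$. Now take $n=\sigma$. For $j<\sigma$ we have $|\tau_j^S-\tau_j^0|\le\|u_j-u_0\|\le\rho$, so $\|\tau^S-\tau^0\|_\sigma\le2\sqrt k\rho$. By (4),
$$\|\tau^0-\tau^\infty\|_\sigma\le2\sqrt k\rho+(3/4)^S\|\tau^0-\tau^\infty\|_\sigma.$$
As $S\ge3$, this gives $\|\tau^0-\tau^\infty\|_\sigma\le4\sqrt k\rho$. Using (4) again,
$$\|\tau^S-\tau^{S-1}\|_\sigma\le8(3/4)^{S-1}\sqrt k\rho.$$

For $j<\sigma$ the margin $\tau_j^S$ lies in $I_j$, so $h_j\tau_j^S+R_j(\tau_j^S)=\psi'_{i_j}(\tau_j^S)$. Thus the stated recursion holds with $\varepsilon_j=R_j(\tau_j^{S-1})-R_j(\tau_j^S)$, and
$$|\varepsilon_j|\le\tfrac34\sqrt{h_j}\,\|\tau^S-\tau^{S-1}\|_\sigma\le16(3/4)^S\sqrt k\rho.$$

(c) Unrolling (3), with $t=\mathcal M(\tau)$, gives
$$u_j=\omega^ju_0-\eta\sum_{l<j}\omega^{j-1-l}\Big(b_l+\big(h_lt_l+R_l(\tau_l)\big)a_l\Big).\tag{5}$$
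Taking inner products with $a_j$ yields
$$(I+KH)\,t=t^{\rm in}-K\,R(\tau).$$
Here $H=\operatorname{diag}(h_j)$, $K_{jl}=\eta\omega^{j-1-l}a_j\cdot a_l$ for $l<j$, $K_{jl}=0$ otherwise, and
$$t^{\rm in}_j=a_j\cdot\Big(\omega^ju_0-\eta\sum_{l<j}\omega^{j-1-l}b_l\Big).$$
Both $K$ and $t^{\rm in}$ take work $O(k^2d)$ and logarithmic depth.

The matrix $I+KH$ is unit lower triangular. Each block below its diagonal has the form $UV^T$, where $U$ has rows $\eta\omega^{j-1}a_j^T$ and $V$ has rows $\omega^{-l}h_la_l^T$. Invert it by recursive halving, using
$$\begin{pmatrix}A&0\\UV^T&B\end{pmatrix}^{-1}=\begin{pmatrix}A^{-1}&0\\-(B^{-1}U)(V^TA^{-1})&B^{-1}\end{pmatrix}.$$
The two halves are inverted in parallel, and joining them at size $n$ costs $O(n^2d)$. The total work is $O(k^2d)$ and the depth is polylogarithmic.

Each sweep now needs $k$ parallel evaluations of the $R_j$ and two matrix-vector products. There are $S=O(\log\kappa)$ sweeps. At the end, (5) gives all the $u_j$ with work $O(k^2d)$ and logarithmic depth. ∎

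**Proof of Theorem 1.** The function $f$ is $\lambda$-strongly convex with 2-Lipschitz gradient. Hence
$$\|g^r\|^2/4\le f(w^r)-f^\star\le\kappa\|g^r\|^2/2,$$
and the point $w^r-g^r/2$ lowers $f$ by at least $\|g^r\|^2/4$. This proves the first assertion.

It also shows that one of the guesses in step 2 of Algorithm 1 satisfies
$$\Delta/2\le f(\hat w)-f^\star\le\Delta,\qquad\hat w=w^r.$$
We prove that this stage returns a point $\bar w$ with $f(\bar w)-f^\star\le\Delta/4$ with probability at least $\frac12$. In that event the error is halved, and in any event it does not grow. This gives the factor $\frac34$.

*The smoothed problem.* The function $F$ is $\lambda$-strongly convex with 3-Lipschitz gradient. Let $w^\circ$ be its minimizer and put $G=F-F(w^\circ)$. From (2), $\|\hat w-w^\star\|^2\le2\kappa\Delta$ and $2^{-J}\kappa\le1/64$, we get
$$F(w^\circ)\le F(w^\star)\le f^\star+\Delta/16,\qquad G(\hat w)\le\Delta+3\rho^2\le\tfrac{17}{16}\Delta.\tag{6}$$
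In particular, $w^\circ$ lies in the ball used in step 5 of Algorithm 2. So we always have $\theta\|z-w^\circ\|\le4\theta\sqrt{\kappa\Delta}=\sqrt{k\Delta}$.

Let $D(v,u)=F(v)-F(u)-\nabla F(u)\cdot(v-u)$. Each $\psi_i$ is convex with 2-Lipschitz derivative, so the standard cocoercivity inequality gives
$$\sum_ip_i\|\nabla_i(v)-\nabla_i(u)\|^2\le4D(v,u).\tag{7}$$

*One SGD step.* Fix the state $(w,\tilde w,z)$ at the start of a block, and put $v=\chi w+q\tilde w+\theta w^\circ$. Then $u_0-v=\theta(z-w^\circ)$.

Let $\mathbb E_j$ denote expectation given the draws $(i_l,B_l)$ with $l<j$. By Theorem 2(a), these draws determine $u_j$ and the event $\{j<\sigma\}$. Define
$$\xi_j=\lambda u_j+b_j+\nabla_{i_j}(u_j)-\nabla F(u_j).$$
Then $\mathbb E_j\xi_j=0$. Independence of the draws and (7) give
$$\mathbb E_j\|\xi_j\|^2\le4D(w,u_j)+\frac8k\big(D(w,u_j)+D(\tilde w,u_j)\big)\le32\big(\chi D(w,u_j)+qD(\tilde w,u_j)\big).\tag{8}$$

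Let $j<\sigma$, and write $\delta=u_{j+1}-u_j$ and $e=\xi_j+\varepsilon_ja_j$. Theorem 2(b) says that $\delta=-\eta(\nabla F(u_j)+e)$. Smoothness gives
$$F(u_{j+1})\le\big[F(u_j)+\nabla F(u_j)\cdot(v-u_j)\big]+\nabla F(u_j)\cdot(u_{j+1}-v)+\tfrac32\|\delta\|^2.$$
By the definitions of $v$ and $D$, the bracket is at most
$$\chi F(w)+qF(\tilde w)+\theta F(w^\circ)-\chi D(w,u_j)-qD(\tilde w,u_j).$$
Since $1/(2\eta)=20$, the next term equals
$$20\big(\|u_j-v\|^2-\|u_{j+1}-v\|^2-\|\delta\|^2\big)-e\cdot(u_j-v)-e\cdot\delta.$$
Also $-e\cdot\delta\le16\|\delta\|^2+(\|\xi_j\|^2+\varepsilon_j^2)/32$.

To bound the terms in $\varepsilon_j$, note that $\|u_j-v\|\le\rho+\sqrt{k\Delta}\le2\sqrt{k\Delta}$ and $|\varepsilon_j|\le2(3/4)^S\sqrt{k\Delta}$. Thus
$$|\varepsilon_j|\,\|u_j-v\|+\varepsilon_j^2/32\le5(3/4)^Sk\Delta\le\Delta/T.$$
Collecting these bounds, for $j<\sigma$ we have
$$G(u_{j+1})\le\chi G(w)+qG(\tilde w)+20\big(\|u_j-v\|^2-\|u_{j+1}-v\|^2\big)+M_j+\Delta/T,\tag{9}$$
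where
$$M_j=-\xi_j\cdot(u_j-v)+\|\xi_j\|^2/32-\chi D(w,u_j)-qD(\tilde w,u_j).$$
By (8), $\mathbb E_jM_j\le0$. The event $\{j<\sigma\}$ is determined before draw $j$, so $\mathbb E\sum_{j<\sigma}M_j\le0$.

*One block.* Let $(w^+,\tilde w^+,z^+)$ be the next state. Convexity gives
$$G(w^+)\le(1-\gamma)G(w)+\frac1k\sum_{j<\sigma}G(u_{j+1}).$$
Given the draws, the mean of $G(\tilde w^+)$ is $(1-\gamma q)G(\tilde w)+\gamma qG(w)$.

Projection does not increase the distance to $w^\circ$, so
$$\theta^2\|z^+-w^\circ\|^2\le\Big\|\frac{u_0+u_\sigma}2-v\Big\|^2=\frac12\|u_0-v\|^2+\frac12\|u_\sigma-v\|^2-\frac14\|u_\sigma-u_0\|^2.$$
Since $40\theta^2/k=\frac52\lambda$, this is the same as
$$\frac{20}k\big(\|u_0-v\|^2-\|u_\sigma-v\|^2\big)\le\frac52\lambda\big(\|z-w^\circ\|^2-\|z^+-w^\circ\|^2\big)-\frac{10}k\|u_\sigma-u_0\|^2.$$
If $\sigma<k$, then $\|u_\sigma-u_0\|^2>\rho^2=\Delta/64$.

Define the potential
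$$\Phi=G(w)+G(\tilde w)+\tfrac52\lambda\|z-w^\circ\|^2.$$
Sum (9) over $j<\sigma$, divide by $k$, and use the preceding relations. The terms in $q$ cancel, leaving
$$\mathbb E\Phi^+\le\Phi-\mathbb E\Big[\theta\gamma\,G(w)+\frac{5\Delta}{32k}\mathbf 1\{\sigma<k\}\Big]+\frac\Delta T.\tag{10}$$

*One stage.* Initially $\Phi\le7G(\hat w)\le8\Delta$, by strong convexity and (6). Let $(w_t,\gamma_t)$ be the recorded pairs, and let $n_0$ be the number of blocks with $\sigma<k$. Summing (10) over the $T$ blocks gives
$$\mathbb E\Big[\theta\sum_t\gamma_tG(w_t)+\frac{5\Delta}{32k}\,n_0\Big]\le9\Delta.$$
The bracket is nonnegative, so with probability at least $\frac12$ it is at most $18\Delta$. In that case $n_0\le116k\le29/\theta$, because $\theta\le1/(4k)$. Hence $\sum_t\gamma_t\ge T-n_0\ge96/\theta$. By convexity,
$$G(\bar w)\le\frac{18\Delta}{96}=\frac{3\Delta}{16}.$$
With $f\le F$ and (6), we conclude that $f(\bar w)-f^\star\le\Delta/4$, as required.

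*Cost.* Indices are drawn by binary search in the cumulative sums of $p$, which are computed once. By Lemma 1 and Theorem 2(c), steps 1, 2, 3 and 5 of a block take work $\tilde O(k^2d)$ and depth $\tilde O(1)$. Step 4 takes expected work $\tilde O(Nd/k)$ and depth $\tilde O(1)$. These bounds hold for every guess $\Delta$.

A stage has $T=O(\sqrt{\kappa/k})$ blocks, and $O(\log\kappa)$ stages run side by side. The remaining batch computations take work $\tilde O(Nd)$ and depth $\tilde O(1)$. They are covered by the stated bound because $T\ge k$.

Finally, by Markov's inequality, $\lceil\log_{4/3}(1/(\epsilon\zeta))\rceil$ iterations reduce the error by a factor $\epsilon$ with probability at least $1-\zeta$. ∎

**Conclusion and discussion.** We have shown that, for linear classifiers with any smooth convex loss, the work of SVRG is compatible with depth $\tilde O(\kappa^{1/3})$. The result is theoretical: the constants are not tuned and we report no experiments.

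We close with one consequence and two limitations.

(a) The method extends to hinge loss. Let $\|x_i\|\le1$, and consider $\frac\lambda2\|w\|^2$ plus the average hinge loss. Huber smoothing with width $\epsilon$ changes this objective by at most $\epsilon/2$ and allows $\kappa=\max\{2,1/(\lambda\epsilon)\}$. Starting from zero, Theorem 1 then gives expected error $\epsilon$ with depth $\tilde O(\kappa^{1/3}\log(1/\epsilon))$ and work $\tilde O((N+\kappa)d\log(1/\epsilon))$.

(b) Our bounds count dense vector operations. On a cluster the sampled examples have to move between nodes, and we make no claim about communication volume. Work proportional to the number of nonzeros would require a cheaper way to solve (3).

(c) The comparison with earlier methods is in the worst case for a given $\kappa$. If the largest eigenvalue of the Hessian stays below $\lambda\kappa^{2/3}$, accelerated batch gradient descent already has depth $\tilde O(\kappa^{1/3})$. We prove no lower bound on depth, and we do not know whether an exponent below $1/3$ is possible with polynomial work.
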